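\documentclass[letter]{jpsj2}
\usepackage{amsmath,amssymb}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Survey Propagation and Graph Covers:
An Exact Variational Principle for Positive Interactions and Real $x\ge 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abst{
Survey propagation (SP) can be derived by continuing the replica symmetric
stationary points of an $x$-replicated Bethe free energy to real $x$.
We determine what this continuation computes when $x\ge1$. For any finite
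factor graph with a finite spin alphabet and strictly positive evidences,
the $x$th moment of the partition function of a uniformly random $n$-fold
cover grows at an exponential rate equal to the largest value of the SP
functional over the SP fixed points. No convexity, symmetry or stability
condition is needed. For integer $x$, it follows that the global minimum
of the replicated Bethe free energy is attained at a replica symmetric
point. For all but countably many $x>1$, the complexity of an optimal
fixed point is a large deviation exponent of the free energy of the
covers. An example shows that the formula fails for each $0<x<1$.
}
\kword{survey propagation, Bethe approximation, replica method,
graph covers, large deviations, spin glasses}

\begin{document}
\maketitle

Message-passing methods from the theory of spin glasses are now widely
used in coding, inference and combinatorial optimization. The simplest of
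them, belief propagation (BP), has an exact meaning on an arbitrary graph.
Its fixed points are stationary points of the Bethe free
energy~\cite{Yedidia}, and the minimum of that function gives the growth
rate of the mean partition function of large random covers of the
graph~\cite{Vontobel}. Much less is known about survey propagation
(SP)~\cite{MP,MPZ}. Kabashima~\cite{Kabashima} derived SP from the Bethe
free energy of $x$ replicas of a fixed sample, by assuming replica
symmetry (RS) and continuing the result to real $x$. This derivation does
not show that the RS points include the global minimum. Moreover, at
noninteger $x$ it supplies equations and a value but no function to
minimize. It therefore does not tell which solution should be selected, or
what the selected value means.

This Letter answers these questions for $x\ge1$ and strictly positive
evidences. We prove that the SP solution of lowest free energy gives
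exactly the growth rate of the $x$th moment of the partition function of
random covers, for every finite factor graph.

Consider a system with partition function
\begin{equation}
Z=\sum_{\bS\in\Omega^N}\prod_{\mu=1}^M\psi_\mu(\bS_\mu)
\prod_{l=1}^N\psi_l(S_l),
\label{model}
\end{equation}
where $\Omega$ is finite and all the evidences $\psi_\mu,\psi_l$ are
strictly positive. Let $G=(V,E)$ be the bipartite graph of variables and
cliques, which we take to have no isolated vertices. To treat both kinds
of vertices alike, place a spin $S_{uv}=S_{vu}$ on each edge and write
$\bS_v$ for the spins around $v$. Put $g_\mu=\psi_\mu$. Put
$g_l(\bS_l)=\psi_l(s)$ if all the spins around $l$ equal $s$, and
$g_l(\bS_l)=0$ if they are not all equal. Then $Z=\sum\prod_vg_v(\bS_v)$.

A random $n$-cover has $n$ copies of each vertex. For each edge of $G$,
the copies of its two ends are joined by an independent uniform perfect
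matching. We also allow the evidence at each copy of $v$ to depend on an
independent label $J_v$, drawn from a law $\nu_v$ with finite support. A
fixed sample is the case of constant labels, and diluted spin glasses on
random covers are obtained from nonconstant ones. We denote the partition
function of the cover by $Z_n$, and the average over matchings and labels
by $\E$.

Messages $m_{uv}$ are probability vectors on $\Omega$ attached to directed
edges. The BP update and its normalization $z_{vw}$ are defined by
\begin{equation}
z_{vw}\,m_{vw}(s)=\sum_{\bS_v:\,S_{vw}=s}g_v(\bS_v)
\prod_{u\in\partial v\setminus w}m_{uv}(S_{uv}).
\label{BP}
\end{equation}
A family of laws $\pi=(\pi_{vw})$ of messages, called surveys, is an SP
fixed point with parameter $x$ if
\begin{equation}
\pi_{vw}(\,\cdot\,)=
\frac{\langle z_{vw}^x\,\mathbf 1\{m_{vw}\in\cdot\,\}\rangle_\pi}
{\langle z_{vw}^x\rangle_\pi}.
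\label{SP}
\end{equation}
Here $\langle\cdot\rangle_\pi$ averages over $J_v\sim\nu_v$ and
independent incoming messages $m_{uv}\sim\pi_{uv}$. With
$z_v=\sum_{\bS_v}g_v(\bS_v)\prod_{u\in\partial v}m_{uv}(S_{uv})$ and
$z_e=\sum_sm_{vw}(s)m_{wv}(s)$ for $e=\{v,w\}$, set
\begin{equation}
\phi_x(\pi)=\sum_{v\in V}\ln\langle z_v^x\rangle_\pi
-\sum_{e\in E}\ln\langle z_e^x\rangle_\pi ,
\label{phi}
\end{equation}
where the two messages in $z_e$ are drawn independently from their
surveys. For a fixed sample, $-\phi_x/x$ is the continued Bethe free
energy $\Phi_x^{\rm Bethe}$ of ref.~\citen{Kabashima}, with the
normalizations of the surveys made explicit. The main result is the
following.

\begin{theorem}
For every finite system with finite alphabet and strictly positive
evidences as above, and for every real $x\ge1$, the limit
$\Lambda(x)=\lim_{n\to\infty}n^{-1}\ln\E Z_n^x$ exists, and
\begin{equation}
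\Lambda(x)=\max\{\phi_x(\pi):\pi\mbox{ satisfies eq.~(\ref{SP})}\}.
\label{main}
\end{equation}
\end{theorem}

The maximum runs over all fixed points, including unstable ones. The
theorem has three consequences that concern the use of SP.

The first is a justification of the RS ansatz. For integer $x$, the
replicated system has spins in $\Omega^x$ and weights
$\sum_J\nu_v(J)\prod_{a=1}^xg_v(\bS_v^a)$.

\begin{corollary}
Under the assumptions of Theorem 1, let $x$ be a positive integer. The
global minimum of the Bethe free energy of the replicated system, over all
locally consistent beliefs, is attained at the beliefs of an SP fixed
point. These are mixtures of distributions under which the $x$ replicas
are independent and identically distributed.
\end{corollary}

Indeed, Vontobel's theorem~\cite{Vontobel} states that, for any finite
factor graph, $\limsup_n n^{-1}\ln\E Z_n$ is minus the minimum of the
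Bethe free energy. For the replicated system, that minimum is thus
$-\Lambda(x)$. If $\pi$ solves eq.~(\ref{SP}), the messages
$\int\pi_{vw}(dm)\prod_am(S^a)$ solve the BP equations of the replicated
system, and their Bethe free energy is $-\phi_x(\pi)$. Equation
(\ref{main}) gives the claim.

The second consequence concerns the complexity. Let
$f_x(\pi)=\partial\phi_x(\pi)/\partial x$ at fixed $\pi$, and let
$\Sigma_x(\pi)=\phi_x(\pi)-xf_x(\pi)$.

\begin{corollary}
Under the assumptions of Theorem 1, let $x>1$ and let $\pi$ attain the
maximum in eq.~(\ref{main}). Then $f_x(\pi)$ is a subgradient at $x$ of
the convex function $\Lambda$ on $[1,\infty)$. If $\Lambda$ is
differentiable at $x$, as it is outside a countable set, then
\[
\lim_{\epsilon\downarrow0}\lim_{n\to\infty}\frac1n\ln
\Pr\Bigl(\Bigl|\frac{\ln Z_n}{n}-f_x(\pi)\Bigr|<\epsilon\Bigr)
=\Sigma_x(\pi),
\]
where the inner limit may be read as either $\liminf$ or $\limsup$.
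\end{corollary}

Third, the optimal estimate $\max_\pi\phi_x(\pi)/x$ is nondecreasing in
$x\ge1$, because $L^x$ norms are. For a fixed sample with binary spins and
log-supermodular evidences, every cover satisfies
$Z_n\le Z^n$~\cite{Ruozzi}. In that case, every SP fixed point with
$x\ge1$ gives the bound $\phi_x(\pi)/x\le\ln Z$, and increasing $x$ never
worsens the optimal estimate.

The range $x\ge1$ cannot be enlarged to any $0<x<1$. Take the Ising
antiferromagnet, with evidences $e^{-\beta S_lS_k}$, on the complete graph
with four spins. For beliefs with magnetizations $a_l$, minus the Bethe
free energy is at most
\[
\sum_l\Bigl(\ln2-\frac{a_l^2}{2}\Bigr)
+\sum_{l<k}\ln(\cosh\beta-a_la_k\sinh\beta)
\le A(\beta):=4\ln2+6\ln\cosh\beta,
\]
since $-2\sum_{l<k}a_la_k\le\sum_la_l^2$. For $0<x<1$ we have
$Z_n(\beta)^x\le Z_n(x\beta)$, so the growth rate of $\E Z_n^x$ is at most
$A(x\beta)$. The paramagnetic fixed point has $\phi_x=xA(\beta)$, and
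$xA(\beta)-A(x\beta)\to2(1-x)\ln2>0$ as $\beta\to\infty$.

These results are related to earlier work as follows. The case $x=1$ is
due to Vontobel~\cite{Vontobel}. Mori~\cite{Mori} expressed integer
moments of sparse ensembles through replicated BP, and took the RS form of
the optimal messages as an assumption. For the Sherrington-Kirkpatrick
model, RS was established for integer moments in ref.~\citen{vHP} and for
real $x\ge1$ by Talagrand~\cite{Talagrand}. Rivoire~\cite{Rivoire}
proposed, nonrigorously, that equations of the SP type compute large
deviations of sparse systems. Corollary 2 proves such a statement for
covers. Boursier~\cite{Boursier} obtained a related interpretation of the
complexity for fully connected convex models at $0<x<1$, under a stability
condition. For the quenched free energy, the M\'ezard-Parisi formula has
recently been proved for diluted models in which the interpolation bound
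holds~\cite{Panchenko,OpenAI}, and there are now formulas for nonconvex
fully connected models~\cite{CHI}. We know of no earlier proof of
eq.~(\ref{main}) for general interactions at any $x>1$.

The proof occupies the appendices. The upper bound is a cavity computation
in the manner of ref.~\citen{ASS}. The difficulty lies in the lower bound,
because the remainder in the usual interpolation~\cite{FL,PT} has no sign
for general interactions. We associate with a fixed point a random spin
configuration on the universal covering tree, and plant its local
statistics in a cover. The entropy of this planted system is compared with
$\phi_x$ by placing the vertices at random heights and revealing data in a
range of heights. A conservation law reduces the comparison to a single
edge. There an information inequality, Lemma 1, supplies the missing sign,
and it does so because $x-1\ge0$.

Several ingredients are adapted from elsewhere. The entropy functional on
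the tree is a version of Bowen's $f$-invariant~\cite{Bowen}, whose
relation to planted models was studied by Shriver~\cite{Shriver}. Heights,
fronts and the comparison of coupled with uncoupled systems come from
spatial coupling~\cite{KRU,GMU}. Random pinning is used as in
refs.~\citen{Montanari,CKPZ}, and has recently been applied to planted
matchings~\cite{kSAT,indep}. The concentration step is close in purpose to
ref.~\citen{BarbierPanchenko}, and uses a blowing-up argument of the kind
found in ref.~\citen{MS}.

In summary, for strictly positive evidences and real $x\ge1$, the SP
solution of lowest free energy computes the $x$th moment of the partition
function of large random covers on the exponential scale. The theorem does
not say that the SP iteration finds this solution, nor that the estimate
is close to $\ln Z$ for the original sample. Hard constraints remain to be
treated, as does the range $0<x<1$, where the generalized SP of
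ref.~\citen{Kabashima} is the natural candidate for a general formula.

\appendix

\section{Upper Bound by the Cavity Method}

Throughout the appendices, $y=x-1\ge0$, and $C$ denotes a constant that
depends only on the model and $x$ unless stated otherwise. We may assume
that $G$ is connected.

For a family $p$ of laws of messages and a continuous function $\chi$, put
\[
\delta_{vw,\chi}(p)=\langle z_{vw}^x\chi(m_{vw})\rangle_p
-\langle z_{vw}^x\rangle_p\int\chi\,dp_{vw}.
\]
These are continuous functions on the compact space of all such families.
At a common zero, the messages leaving cliques are bounded below by a
positive constant, and hence so are those leaving variables. The common
zeros are therefore exactly the SP fixed points. They form a compact set
on which $\phi_x$ is continuous. This set is nonempty, because Brouwer's
theorem extends to compact convex sets of measures and applies to the
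update (\ref{SP}) on suitably bounded positive messages. Let $\phi^*$ be
the maximum in eq.~(\ref{main}).

In a partial cover, some half-edges are left open, and each carries its
own spin. One end of every edge is a clique with positive evidence. Hence
opening or closing an edge changes the partition function by a factor of
at most $C$.

Fix an integer $D$ and numbers $0\le\lambda\le\lambda_0\le D$. Take $n$
copies of each vertex and uniform partial matchings that leave $D$
half-edges open at each end of each edge of $G$. Give each open half-edge
$i$ the additional weight $\exp(\sqrt{\lambda/D}\,\gamma_i(S_i))$, where
the $\gamma_i(s)$ are independent standard Gaussians. Let $W_n$ be the
$x$th moment of the resulting partition function. Then
$|\ln W_n-\ln\E Z_n^x|$ is bounded uniformly in $n$ and $\lambda$.

The \emph{base system} is defined in the same way with $D+1$ open
half-edges in place of $D$, and with the same field strength. Let $Z_*$ be
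its partition function, $W_*=\E Z_*^x$, and $\E_*$ the average tilted by
$Z_*^x$. Below, $o(1)$ denotes a quantity whose absolute value, averaged
over $\lambda\in[0,\lambda_0]$, vanishes when $n$, $D$ and $\lambda_0$
tend to infinity in this order.

\emph{Decorrelation.} Let $\nabla$ and $\Delta$ act on the fields. The
vector $\mu=\nabla\ln Z_*$ lists the marginals $\mu_i(s)$ of the open
spins, and $\mathsf A=\nabla\mu$ is the covariance matrix of the
indicators $\mathbf 1\{S_i=s\}$. If $c$ is the number of open half-edges,
then $\Delta Z_*=cZ_*$ and $\Delta(Z_*\mu)=cZ_*\mu$. Consequently,
\[
\Delta Z_*^x=(xc+xy|\mu|^2)Z_*^x,\qquad
(\Delta+2x\mu\cdot\nabla)|\mu|^2
=2\|\mathsf A\|^2+4y\,\mu\cdot\mathsf A\mu,
\]
where $\|\cdot\|$ is the Hilbert-Schmidt norm. The heat equation gives
\[
2D\frac{d}{d\lambda}\E_*|\mu|^2
=\E_*\bigl[2\|\mathsf A\|^2+4y\,\mu\cdot\mathsf A\mu\bigr]
+xy\,{\rm Var}_*(|\mu|^2).
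\]
All the terms are nonnegative and $|\mu|^2\le CD$. Integrating over
$\lambda$ shows that $\E_*\|\mathsf A\|^2/D^2=o(1)$. For any function $h$
of the spins with $|h|\le1$, the Cauchy-Schwarz inequality gives
\begin{equation}
\sum_{i,s}{\rm Cov}(\mathbf 1\{S_i=s\},h)^2\le\|\mathsf A\|.
\label{cov}
\end{equation}
By induction, a bounded number of uniformly chosen open spins are
independent under the Gibbs measure, up to an error in total variation
whose $\E_*$-mean is $o(1)$. Adding or removing a bounded number of the
Gaussian fields also causes only errors $o(1)$, as their variance is at
most $\lambda_0/D$.

Let $p_{vw}$ be the empirical law of the marginals $\mu_i$ at the open
half-edges of type $vw$, that is, those at copies of $v$ that point toward
$w$.

\emph{The fixed point equation.} Add to the base system one copy of $v$.
Leave its half-edge toward $w$ open, and join its other half-edges to
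uniformly chosen open ones of the appropriate types. Up to relabeling, the
result is a uniform partial cover with a uniformly marked open half-edge
of type $vw$, conditioned on the marked vertex having no other open
half-edge. This condition has tilted probability $1-O(1/n)$ at fixed $D$.
Indeed, another open half-edge can be moved to any of at least $n-D-1$
places by opening one edge and closing another. This changes the mean
weight by a bounded factor, and can be undone in $O(D)$ ways.

Without the conditioning, the marked marginal is a uniform sample from the
new empirical law $p'_{vw}$. Thus the tilted mean of
$\delta_{vw,\chi}(p')[\chi(\mu_{\rm marked})-\int\chi\,dp'_{vw}]$ is
$o(1)$. We now express this in the base system. By decorrelation, the new
vertex multiplies $Z_*$ by $z_{vw}+o(1)$, and the marked marginal is given
by eq.~(\ref{BP}). If $h$ is the weight of the new vertex summed over its
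open spin, then $\mu_i(s)$ changes by
${\rm Cov}(\mathbf 1\{S_i=s\},h)$ divided by the Gibbs mean of $h$. The
denominators are absorbed by the tilt, since $x\ge1$. By eq.~(\ref{cov}),
$p'$ may therefore be replaced by $p$, and we obtain
$\E_*\delta_{vw,\chi}(p)^2=o(1)$. By compactness, the $\E_*$-mean distance
from $p$ to the set of fixed points is $o(1)$.

\emph{The increment.} Closing one uniformly chosen pair of half-edges over
each edge of $G$ gives the system of size $n$. Adding one copy of every
vertex, with all its half-edges joined to open ones, gives the system of
size $n+1$, conditioned on the new vertices being nonadjacent and having
no open half-edges. By symmetry among the copies, this condition has
tilted probability $1-O(D/n)$. Hence
\[
\frac{W_n}{W_*}=\E_*\prod_e\langle z_e^x\rangle_p+o(1),\qquad
\frac{W_{n+1}}{W_*}=\E_*\prod_v\langle z_v^x\rangle_p+o(1).
\]
Both products are continuous in $p$. At a fixed point, the second is at
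most $e^{\phi^*}$ times the first. Since $W_n/W_*\ge1/C$, we have
$\ln(W_{n+1}/W_n)\le\phi^*+o(1)$. Averaging over $\lambda$ and summing
over $n$ proves
\begin{equation}
\limsup_{n\to\infty}n^{-1}\ln\E Z_n^x\le\phi^*.
\label{upper}
\end{equation}

\section{The Tree Process of a Fixed Point}

Fix any solution $\pi$ of eq.~(\ref{SP}), and write $\phi=\phi_x(\pi)$ and
$f=f_x(\pi)$. Let $T$ be the universal covering tree of $G$. On a finite
subtree $T'$, give the labels, spins and entering messages the law
proportional to
\begin{equation}
Z_{T'}^{\,y}\prod_{v\in T'}\nu_v(J_v)g_v(\bS_v)
\prod_{uv\ {\rm entering}\ T'}\pi_{uv}(dm_{uv})\,m_{uv}(S_{uv}).
\label{process}
\end{equation}
Here $Z_{T'}$ is the sum of $\prod g_v\prod m_{uv}$ over the spins. The
other messages are defined by eq.~(\ref{BP}). Attaching a vertex $u$ to
$v\in T'$ multiplies $Z_{T'}$ by $z_{uv}$, and summing over the new spins
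produces $z_{uv}m_{uv}(S_{uv})$. The total factor $z_{uv}^x$ is that of
eq.~(\ref{SP}). These laws are therefore consistent, and define a process
on $T$ that is invariant under the covering transformations. Sums over $V$
and $E$ below refer to arbitrary lifts to $T$, and $\E$ also denotes the
average over this process.

Let $T_{vw}$ be the branch containing $v$ when the edge $\{v,w\}$ is
removed. It carries the following $\sigma$-fields. The field $\cJ_{vw}$ is
generated by the labels. The field $\cS_{vw}$ is generated by the labels
and the $\bS_u$, $u\in T_{vw}$. The field $\cM_{vw}$ is generated by the
labels and the messages directed toward $w$, including $m_{vw}$. Finally,
$\cA_{vw}=\cS_{vw}\vee\cM_{vw}$.

Equation (\ref{process}), with no message entering from $w$, defines a
cavity law $Q_{vw}$ on $\cA_{vw}$. Under it, $m_{vw}$ has law $\pi_{vw}$,
and $S_{vw}$ has law $m_{vw}$ given $\cM_{vw}$. Relative to
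$Q_{vw}\otimes Q_{wv}$ and to $\nu_v\otimes\bigotimes_uQ_{uv}$,
respectively, the process has the densities
\begin{equation}
\frac{\mathbf 1\{s=s'\}\,z_e^y}{\langle z_e^x\rangle_\pi},\qquad
\frac{g_v(\bS_v)\,z_v^y}{\langle z_v^x\rangle_\pi}.
\label{density}
\end{equation}
Here $s,s'$ are the spins that the two branches assign to $e$. When the
spins are summed out, the numerators become $z_e^x$ and $z_v^x$.

We write $H$ for entropy, $I$ for mutual information, and $\TC$ for the
Kullback-Leibler divergence of a joint law from the product of its
marginals. The densities (\ref{density}) are bounded. Thus $I$ and $\TC$
of subfields of the branches at an edge or a vertex are at most $C$. By
martingale convergence, they are continuous along increasing and
decreasing sequences of subfields. For the decreasing case, note that
joins of independent fields commute with decreasing intersections, and
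that this property passes to absolutely continuous laws.

A \emph{state} is an invariant family of fields $U_{vw}\subset\cA_{vw}$
together with a vertex datum $d_v$, which is either $J_v$ or
$(J_v,\bS_v)$. It is \emph{closed} if
$U_{vw}=d_v\vee\bigvee_{u\in\partial v\setminus w}U_{uv}$. Put
\begin{equation}
N_v=\TC\bigl(d_v,(U_{uv})_{u\in\partial v}\bigr)-H(d_v),\qquad
\Psi(U)=\sum_vN_v-\sum_{\{v,w\}\in E}I(U_{vw};U_{wv}).
\end{equation}
Equivalently, $N_v=\TC((U_{uv})_u)-H(d_v|(U_{uv})_u)$. The states $\cJ$
and $\cM$ are closed with datum $J_v$, and $\cS$ and $\cA$ are closed with
datum $(J_v,\bS_v)$.

Let $\cE_0=\sum_v\E\ln\nu_v(J_v)$ and $\cE_1=\sum_v\E\ln g_v(\bS_v)$, and
note that $f=\E[\sum_v\ln z_v-\sum_e\ln z_e]$. Write each $\TC$ and $I$ as
the divergence of the joint law from the reference product law, minus the
divergences of the marginals. The terms for the branch marginals cancel
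between vertices and edges. Equation (\ref{density}) then gives
\begin{equation}
\Psi(\cM)=\cE_0+xf-\phi,\qquad \Psi(\cA)=\cE_0+\cE_1+yf-\phi.
\label{values}
\end{equation}

\begin{lemma}
Let $m=m_{vw}$, $m'=m_{wv}$, $\cD\subset\cM_{vw}$ and
$\cD'\subset\cM_{wv}$. Put
\[
I_0=I(m;m'|\cD,\cD'),\qquad
I_1=I(m;m'|\cD,\cD',\cS_{vw},\cS_{wv}).
\]
Then $xI_1\le yI_0$. If $y>0$ and equality holds, then $I_0=I_1=0$.
\end{lemma}

\noindent\emph{Proof.} Condition on $\cD$ and $\cD'$ throughout, and put
$s=S_{vw}$. By eq.~(\ref{density}), the law $P$ of $(s,m,m')$ is
proportional to $\rho(dm)\rho'(dm')m(s)m'(s)z_e^y$ for some laws
$\rho,\rho'$. Given $s$, the two branches interact only through
$z_e^y$. Their mutual information is thus $I_2:=I(m;m'|s)$, and the chain
rule gives $I_1\le I_2$.

Let $\tilde P=P(s)P(dm|s)P(dm'|s)$, and mark its averages and entropies by
a tilde. The function $\ln(dP/d\tilde P)$ equals $y\ln z_e$ plus functions
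of $(s,m)$ and of $(s,m')$. Such functions have the same mean under $P$
and $\tilde P$. The same remark applies to
$\ln z_e=\ln m(s)+\ln m'(s)-\ln P(s|m,m')$. Therefore
\begin{align*}
I_2+\KL(\tilde P|P)&=y\,(\E-\tilde\E)\ln z_e\\
&=y\,[H(s|m,m')+\tilde\E\ln P(s|m,m')]\\
&\le y\,[H(s|m,m')-\tilde H(s|m,m')].
\end{align*}
Conditional independence under $\tilde P$ implies
$\tilde H(s|m,m')\ge H(s)-I(s;m)-I(s;m')$. The last bracket is hence at
most
\[
I(s;m)+I(s;m')-I(s;m,m')=I_0-I_2 .
\]
We conclude that $xI_2+\KL(\tilde P|P)\le yI_0$. Equality in the lemma
forces $\tilde P=P$, so that $I_2=I_1=0$ and $yI_0=0$. \hfill$\square$

\section{Fronts and a Conservation Law}

Give the edges of $T$ increments $\eta_{vw}=-\eta_{wv}$ that are uniform
on $[-1,1]$ and independent of each other and of the process. If $v$ has
height $t$, its neighbor $w$ has height $t+\eta_{vw}$. From now on, a
field on a branch may depend on the increments inside that branch. All
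information quantities are computed at fixed increments and then averaged.

Choose a closed state $\cB$, called the base, and a set of \emph{seeded}
heights. Let $U_{vw}(t)$ be generated by $\cB_{vw}$ and by one seed for
each vertex $u\in T_{vw}$ of seeded height, when $v$ has height $t$. We
use two kinds of seeds: the message leaving $u$ toward $w$, or the spins
$\bS_u$. The inputs of $v$ at height $t$ are the fields
$U_{uv}(t+\eta_{vu})$. Let $O_{vw}(t)$ be generated by the datum $d_v$ of
$\cB$ and the inputs from $u\ne w$. Then $U_{vw}(t)=O_{vw}(t)$ whenever
$t$ is not seeded.

Let $N(t)=\sum_vN_v$ be evaluated on these inputs, and put
\begin{gather*}
K(a,b)=\sum_{(u,v)}I(U_{uv}(a);U_{vu}(b)),\\
L(t)=N(t)-\frac14\int_{t-1}^{t+1}K(a,t)\,da,\qquad
\Theta(t)=N(t)-\frac12\int_{t-1}^{t}K(a+1,a)\,da.
\end{gather*}
The sum is over directed edges, so $K$ is symmetric. All these functions
are bounded by $C$. Without seeds, $L=\Theta=\Psi(\cB)$.

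Each term of $N(t)$ is the average of a bounded function of the input
heights over a cube $[t-1,t+1]^{\partial v}$. It is thus Lipschitz, and
its derivative is the sum of the differences over opposite faces. As a
function of the input from $u$, $N_v$ is the mutual information of that
input with $O_{vu}(t)$, plus a constant. For almost every $t$, therefore,
\begin{align}
2\Theta'(t)={}&\sum_{(u,v)}\bigl[I(U_{uv}(t+1);O_{vu}(t))
-I(U_{uv}(t-1);O_{vu}(t))\bigr]\nonumber\\
&-K(t+1,t)+K(t-1,t).
\label{derivative}
\end{align}

\begin{lemma}
If no height in $(a,b)$ is seeded, then $\Theta$ is constant on $[a,b]$,
and $\int_a^bL(t)\,dt\ge(b-a)\Psi(\cB)-C$.
\end{lemma}

\noindent\emph{Proof.} The first claim is eq.~(\ref{derivative}) with
$O=U$. For the second, let $U^k_{vw}(t)$ use only the seeds at distance
less than $k$ from $v$, and define $O^k,N^k,K^k$ accordingly. Then
$U^0=\cB$, $U^k\uparrow U$, and $U^{k+1}(t)=O^k(t)$ for $t\in(a,b)$.
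Enlarging the inputs one at a time gives, for such $t$,
\[
N^{k+1}(t)-N^k(t)\ge\frac12\sum_{(u,v)}\int_{t-1}^{t+1}
I\bigl(U^{k+1}_{uv}(t');U^{k+1}_{vu}(t)\,\big|\,U^k_{uv}(t')\bigr)\,dt'.
\]
For fields $F_1\subset F_1'$ and $F_2\subset F_2'$, the chain rule yields
\[
I(F_1';F_2'|F_1)+I(F_1';F_2'|F_2)\ge I(F_1';F_2')-I(F_1;F_2).
\]
Pairing the two directions of each edge, we obtain
\[
\int_a^b(N^{k+1}-N^k)\,dt\ge
\frac14\iint(K^{k+1}-K^k)(t',t)\,dt'\,dt,
\]
where the double integral is over $t,t'\in(a,b)$ with $|t-t'|\le1$. Sum
over $k$. The omitted region, where $t'\notin(a,b)$, has bounded area and
contributes at most $C$. \hfill$\square$

\begin{lemma}
There are a closed state $\cR$ with datum $J_v$ and
$\cJ\subset\cR\subset\cM$, and numbers $b_0,b_1\ge0$, such that
\[
\Psi(\cR)=\Psi(\cM)+b_0,\qquad
\max\{\Psi(\cS),\Psi(\cS\vee\cR)\}\le\Psi(\cA)+b_1,
\]
and $xb_1\le yb_0$. If $y>0$ and $xb_1=yb_0$, then $b_0=b_1=0$. The state
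$\cS\vee\cR$ has datum $(J_v,\bS_v)$.
\end{lemma}

\noindent\emph{Proof.} Place message seeds at the heights $(-\infty,0]$.
Use the index $j=0$ for the base $\cJ$ and $j=1$ for the base $\cS$. The
fields for $j=1$ are those for $j=0$ joined with $\cS$. All of them
decrease with $t$.

For $t\le0$, the field $U_{vw}(t)$ contains $m_{vw}$. The densities
(\ref{density}) depend on a branch only through this message and the spin
on its edge. Hence $\Theta_0(-1)=\Psi(\cM)$ and $\Theta_1(-1)=\Psi(\cA)$.
For $-1<t<0$, the chain rule turns eq.~(\ref{derivative}) into
\begin{align*}
2\Theta_j'(t)
&=\sum_{(u,v)}I\bigl(U_{uv}(t-1);U_{vu}(t)\,\big|\,
U_{uv}(t+1),O_{vu}(t)\bigr)\\
&=\sum_{(u,v)}I\bigl(m_{uv};m_{vu}\,\big|\,U_{uv}(t+1),O_{vu}(t)\bigr).
\end{align*}
The second line uses eq.~(\ref{density}) again. Put
$b_j=\Theta_j(0)-\Theta_j(-1)$. Lemma 1 gives $xb_1\le yb_0$ and the
statement about equality.

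By Lemma 2, $\Theta_j$ is constant on $[0,\infty)$. By monotonicity of the
fields, $L_j(t)$ and $\Theta_j(t)$ have the same limit as $t\to\infty$,
and this limit is $\Theta_j(0)$. For $j=0$, set
$\cR_{vw}=\bigcap_tU_{vw}(t)$. This state is closed, because joins over
different branches commute with decreasing intersections. Continuity gives
$\Psi(\cR)=\Theta_0(0)$.

The closed bases $\cS$ and $\cS\vee\cR$ produce the same fields $U(t)$,
namely those for $j=1$. Apply Lemma 2 to each on $(0,b)$, divide by $b$,
and let $b\to\infty$. This bounds both $\Psi(\cS)$ and $\Psi(\cS\vee\cR)$
by $\Theta_1(0)$. \hfill$\square$

The state $\cR$ need not be determined by the spins. The next lemma passes
to fields that are.

\begin{lemma}
For every $\delta>0$ there are positive integers $\ell,P$ with
$\ell/P\le\delta$ and the following property. For the base $\cJ$ and spin
seeds at the heights $[-\ell,\ell]+P\mathbb Z$, the average $\bar L$ of
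$L$ over a period satisfies
\[
\bar L-\Psi(\cS)\ge\Psi(\cR)-\Psi(\cS\vee\cR)-\delta .
\]
\end{lemma}

\noindent\emph{Proof.} Take $P=\ell_0^2$ and $\ell\in[\ell_0,2\ell_0]$,
and let $o(1)$ refer to $\ell_0\to\infty$. We use these seeds with each of
the bases $\cB=\cJ,\cR$. Put
\[
r_\cB(t)=\sum_vH(\bS_v\,|\,J_v,\mbox{ the inputs at height }t).
\]
Then $N-r_\cB$ is the vertex term with datum $(J_v,\bS_v)$. At seeded
heights, $U_{vw}(t)=O_{vw}(t)\vee\bS_v$. The computation leading to
eq.~(\ref{derivative}) thus shows that $\Theta_\cB-r_\cB$ is constant on
$[-\ell,\ell]$.

For $|t|\le1$, the field $U_{vw}(t)$ contains all the spins within
distance $\ell-1$ of $v$ in the branch, and is contained in
$\cS_{vw}\vee\cB_{vw}$. Hence
$\Theta_\cB(0)-r_\cB(0)=\Psi(\cS\vee\cB)+o(1)$. Since $\Theta_\cB$ is
constant on $[\ell,P-\ell]$, its average over a period is
\[
\bar\Theta_\cB=\Psi(\cS\vee\cB)+r_\cB(\ell)+o(1).
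\]

Let $\kappa_\cB(\ell)$ be the average of $K(t,t)$ over a period. It is
bounded and nondecreasing in $\ell$. For $|a|\le1$, the field $U(t+a)$
with parameter $\ell$ lies between the fields $U(t)$ with parameters
$\ell-1$ and $\ell+1$. Therefore
\[
|\bar L_\cB-\bar\Theta_\cB|\le\kappa_\cB(\ell+1)-\kappa_\cB(\ell-1).
\]
Some integer $\ell\in[\ell_0,2\ell_0]$ makes the right side at most
$C/\ell_0$ for both bases. For this $\ell$,
\[
\bar L_\cB-\Psi(\cS\vee\cB)=r_\cB(\ell)+o(1).
\]
Conditioning reduces entropy, so $r_\cJ(\ell)\ge r_\cR(\ell)$. Lemma 2 on
$(\ell,P-\ell)$ gives $\bar L_\cR\ge\Psi(\cR)-o(1)$. The claim follows for
large $\ell_0$. \hfill$\square$

\section{Planted Covers}

A \emph{label system} $X$ consists of a finite-valued random variable
$X_v$ for each $v\in V$, and an edge label for each half-edge at $v$,
which is a function of $X_v$. The labels at the two ends of an edge $e$
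are required to have the same law $\lambda_e$. Put
$F(X)=\sum_vH(X_v)-\sum_eH(\lambda_e)$.

In the \emph{planted cover} $\mathsf G$, the copies of the vertices
receive independent labels. Each matching is then chosen uniformly among
those with the largest number of agreeing pairs. The expected number of
disagreeing edges is $O(\sqrt n)$. For entropies that include a cover,
write $\hat H=H-|E|\ln n!$. Stirling's formula gives
\begin{equation}
\hat H(\mathsf G,X)=nF(X)+o(n).
\label{count}
\end{equation}
Counting in the same way gives the upper bound $nF(X)+o(n)$ for any random
labeled cover whose empirical label laws converge in probability to those
of $X$, and which has $O(\sqrt n)$ disagreeing edges in expectation.

We next define labels $\zeta$ that realize heights on a finite cover. Fix
integers $q,P\ge1$, put $\Gamma=q^{-1}\mathbb Z/P\mathbb Z$, and orient
the edges of $G$. Each vertex has a uniform height $t\in\Gamma$. Each
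half-edge has an independent uniform increment
$\eta\in q^{-1}\mathbb Z\cap[-1,1]$. Its edge label is $(\eta,t)$ at a
tail and $(\eta,t-\eta)$ at a head. We allow $\zeta$ to contain further
independent marks on the half-edges, some of which may belong to the edge
labels. The system $\zeta$ is independent of $X$.

\begin{lemma}
Let $X$ be a label system and let $J_v$ be a function of $X_v$. For all
$q,P$ and $\delta>0$, the further marks can be chosen so that, for large
$n$,
\[
H(X|\mathsf G,J)\ge H(X|\mathsf G',J,\zeta)-\delta n,
\]
where $\mathsf G$ and $\mathsf G'$ are planted covers for $X$ and
$(X,\zeta)$, respectively.
\end{lemma}

\noindent\emph{Proof.} Fix a small $\epsilon>0$ and a large integer $k_0$.
Independently assign each half-edge to batch $0$ with probability
$\epsilon$, or to one of the batches $1,\ldots,k_0$ with probability
$(1-\epsilon)/k_0$ each. Give it also a uniform dummy height
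$c\in\Gamma$.

Over each edge of $G$, divide each batch into cells. In a \emph{tied}
batch the cell is determined by the label $(\eta,t)$ or $(\eta,t-\eta)$
above. In a \emph{free} batch it is determined by $(\eta,c)$. In each
cell, choose a uniform maximal matching of half-edges with equal
$X$-labels. At the end, the $O(\sqrt n)$ leftover half-edges are matched
at random.

If all batches are tied, we obtain $\mathsf G'$, with the batch number
included in the edge label. If all are free, the cover is invariant under
permutations within label classes and has $O(\sqrt n)$ disagreeing edges.
It can thus be coupled with $\mathsf G$ so that they differ in
$O(\sqrt n)$ edges. Such differences change entropies by $o(n)$. As
conditioning reduces entropy, it suffices to compare the all-free and
all-tied systems with $J$ and $\zeta$ given.

Omit the matching of batch $0$. Pin each vertex, that is, reveal its
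label, independently with probability $\theta\in[0,\epsilon]$. These two
operations change the conditional entropy of $X$ by $O(\epsilon n)$,
uniformly in $k_0$. We now change the batches $1,\ldots,k_0$ from tied to
free one at a time.

Consider batch $j$, and call the half-edges in batches $0$ and $j$ open.
Let $\cO$ consist of $J$, the vertex heights, the pins, and the marks and
matchings of all the half-edges that are not open. Given $(X,\cO)$, each
open half-edge belongs to batch $j$ independently with a probability
$\tau\le1/(\epsilon k_0)$. In the rest of the proof, constants may depend
on $X$, $\Gamma$ and $\epsilon$. Call an error \emph{negligible} if its
mean absolute value, averaged over $\theta$, is at most
$\omega(\tau)\tau n+o(n)$, where $\omega(\tau)\to0$ as $\tau\to0$,
uniformly in $j$. We show that the information about $X$ carried by batch
$j$, given $\cO$, is the same in the tied and free cases up to a
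negligible error.

\emph{(i) Near independence.} Let $\xi_i$ be the $X$-label of an open
half-edge $i$, and let $\mu_i$ be its law given $\cO$. Let
$s(\theta)\le Cn$ be the sum of the entropies of the individual vertex
labels given $\cO$. It is nonincreasing in $\theta$.

Given $\cO$ and the marks, the $\TC$ of the labels in batch $j$ is at most
the sum over $i$ of the information between $\xi_i$ and the other labels
in the batch. Those other labels are revealed by additional pins of
density $C\tau$. The mean $\TC$ is therefore at most
$C\tau[s(\theta)-s(\theta+C\tau)]$. Its average over $\theta$ is at most
$C\tau^2n$, which is negligible.

A cell consists of two lists, of lengths $\bar n+O(\sqrt n)$, where
$\bar n$ is of order $\tau n$ and is the same in the tied and free cases.
Let $p,p'$ be the empirical laws of the $\mu_i$ in the two lists. Under
$\bigotimes_i\mu_i$, the empirical law of $(\mu_i,\xi_i)$ in the first
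list is within any fixed weak distance of $p(d\mu)\mu(\xi)$, except with
probability exponentially small in $\tau n$. By the entropy inequality and
the bound on $\TC$, the exceptional probability under the true law is
$O(\tau)$ on average. The same holds for the second list.

The matching is uniform within label classes. Hence the empirical law of
$(\mu_i,\mu_{i'})$ over matched pairs is close to
$k(\mu,\mu')p(d\mu)p'(d\mu')$, where
$k(\mu,\mu')=\sum_\xi\mu(\xi)\mu'(\xi)/\lambda_e(\xi)$.

\emph{(ii) The information in a batch.} Up to a negligible error, this
information equals
\begin{equation}
\sum_{\rm cells}\bar n\,
\E\Bigl[H(\lambda_e)-\iint k\ln k\,dp\,dp'\Bigr].
\label{batch}
\end{equation}
For the upper bound, note that the matching in a cell has entropy
$\ln\bar n!-\bar nH(\lambda_e)+o(n)$ given the labels. Partition the
simplex into small parts. By (i), the matching has prescribed approximate
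frequencies of pairs of parts. The logarithm of the number of matchings
with these frequencies is at most
$\ln\bar n!-\bar n\iint k\ln k\,dp\,dp'$, up to a negligible error. This
bounds its entropy given $\cO$ and the marks.

For the lower bound, write the information as the entropy of the batch
labels minus their entropy given the matching. By (i), the first is
$\E\sum_iH(\mu_i)$ up to a negligible error. Bound the second by a cross
entropy, assigning to the common label of each pair $(i,i')$ the law
$\mu_i(\xi)\mu_{i'}(\xi)/[\lambda_e(\xi)k(\mu_i,\mu_{i'})]$. The resulting
lower bound is
\[
\E\sum_{(i,i')}[-\ln\lambda_e(\xi_i)-\ln k(\mu_i,\mu_{i'})],
\]
again up to a negligible error. Replace $\ln k$ by the larger continuous
function $\ln\max(k,\alpha)$, apply (i), and let $\alpha\downarrow0$. This
proves eq.~(\ref{batch}).

\emph{(iii) Concentration of the posterior laws.} Fix a type of half-edge
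and a height $t\in\Gamma$. Let $p^t$ be the empirical law of $\mu_i$ over
all open half-edges of this type and height. Select each of them with
probability $\tau$. For each selected $i$, observe a bit of mean
$h(\xi_i)$, where $h$ is a fixed function with values in $[1/4,3/4]$. Let
$\cO^+$ be $\cO$ together with these observations.

We claim that $-\ln P(X|\cO)$ and $-\ln P(X|\cO^+)$ are within $o(n)$ of
deterministic numbers, in probability. Use the Hamming distance on the
lists of labels, marks, pins, bits and partners. Every $1$-Lipschitz
function has variance $O(n)$. Indeed, the matchings are uniform given
$O(n)$ independent variables, and changing one of those variables can be
compensated by changing $O(1)$ partners. The martingale that exposes first
these variables and then the partners thus has bounded increments.

Suppose that the event $\{P(X|\cO)\ge e^{-a}\}$ has probability at least a
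fixed $\alpha>0$. By the variance bound, $(X,\cO)$ is within distance
$n^{2/3}$ of this event with probability $1-o(1)$. For given $\cO$, at
most $\exp[a+O(n^{2/3}\ln n)]$ values of $X$ have this property. Hence
$-\ln P(X|\cO)\le a+n^{3/4}$ with probability $1-o(1)$. Taking $a$ to be
the $\alpha$-quantile, with $\alpha$ arbitrarily small, proves the claim
for $\cO$. The proof for $\cO^+$ is identical.

By Bayes' rule, the difference of the two quantities is
$\ln[P({\rm bits}|X)/P({\rm bits}|\cO)]$, with the selected set given. We
may replace $P({\rm bits}|\cO)$ by the product of its marginals. The mean
absolute error in the logarithm is at most their $\TC$ plus $2$, and is
negligible by (i). Using (i) once more, the difference is the expected
number of bits times
\[
\int[\mathsf h(\mu\cdot h)-\mu\cdot\mathsf h(h)]\,p^t(d\mu),
\]
up to a negligible error, where $\mathsf h$ is the binary entropy.

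The mean $\int\mu\,dp^t$ is the conditional expectation of an empirical
label frequency, and so converges to $\lambda_e$. It follows that
$\int\mathsf h(\mu\cdot h)\,dp^t$ concentrates about its mean, on average
over $\theta$, as $n\to\infty$ and then $\tau\to0$. Differentiating with
respect to $h$ at constant functions shows that the closed linear span of
the functions $\mu\mapsto\mathsf h(\mu\cdot h)$ contains all polynomials.
Thus $p^t$ itself concentrates about $\E p^t$ in the weak topology.

\emph{(iv) Conclusion.} The construction is invariant under a common shift
of all heights, so $\E p^t$ does not depend on $t$. A list in a tied cell
is a random sample from one $p^t$, and a list in a free cell is a random
sample from their average over $t$. Since $k\ln k$ is continuous,
eq.~(\ref{batch}) has the same value in both cases up to a negligible
error. The total error over the $k_0$ batches is at most
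$\omega(\tau)n/\epsilon+o(n)$. Choosing first $\epsilon$ small and then
$k_0$ large proves the lemma. \hfill$\square$

\section{Lower Bound and Large Deviations}

Let $X_v$ be the pattern of the labels $J_u$ and spins $\bS_u$ of the tree
process in the ball of radius $R\ge1$ about $v$. The label of an edge is
the restriction of this pattern to the intersection of the balls about its
ends. A ball consists of its center and of truncated branches, and the
same truncated branches make up the edge labels. Their entropies cancel in
$F(X)$, so that
\begin{equation}
F(X)\longrightarrow-\Psi(\cS)\qquad(R\to\infty).
\label{FX}
\end{equation}

Let $\mathsf G$ be the planted cover for $X$, with average $\E'$. For any
$x'\ge1$, Jensen's inequality gives
\[
\ln\E Z_n^{x'}\ge x'\,\E'\ln Z_n+\hat H(\mathsf G,J)+n\cE_0 .
\]
Opening the disagreeing edges changes $\E'\ln Z_n$ by $o(n)$, and
specifying them costs entropy $o(n)$. The central spins of the labels form
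an admissible configuration of the opened cover. Together with $J$ and the
cover, they determine $X$ except within distance $R$ of a disagreeing
edge. The Gibbs variational principle therefore gives
$\E'\ln Z_n\ge n\cE_1+H(X|\mathsf G,J)-o(n)$. Using eq.~(\ref{count}), we
find
\begin{equation}
\frac1n\ln\E Z_n^{x'}\ge
\cE_0+x'\cE_1+F(X)+\frac{x'-1}{n}H(X|\mathsf G,J)-o(1).
\label{planted}
\end{equation}

It remains to bound the conditional entropy. Fix $\delta>0$, take $\ell$
and $P$ from Lemma 4, and take $\zeta$ and $\mathsf G'$ from Lemma 5. For
a vertex of $\mathsf G'$, let $Y$ record the heights, the labels $J$, and
the spins at heights in $[-\ell,\ell]$ modulo $P$, along all
nonbacktracking paths of length at most $R$ from that vertex. Edge labels
are again given by restriction.

The cover is locally a tree, and the heights have independent increments
and are locally independent of $X$. Hence the empirical laws of
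$(\zeta,Y)$ converge to those of the corresponding label system on $T$. As
$Y$ is a function of $(\mathsf G',\zeta,X)$ and contains $J$,
eq.~(\ref{count}) and the upper bound that follows it give
\begin{align*}
H(X|\mathsf G',J,\zeta)
&\ge\hat H(\mathsf G',\zeta,X)-\hat H(\mathsf G',\zeta,Y)\\
&\ge n[F(X)+F(\zeta)-F(\zeta,Y)]-o(n).
\end{align*}

In $F(\zeta)-F(\zeta,Y)$, the entropies of the increments and of the
individual truncated branches cancel between vertices and edges. What
remains is the average over heights of
$L(t)-\mathbf 1\{t\mbox{ is seeded}\}\,r_\cJ(t)$, computed with truncated
branches and discrete heights. At fixed $R$, it depends on the heights
only through the law of the set of seeded vertices in a ball. This law
converges to its continuous version as $q\to\infty$. Letting $q\to\infty$
and then $R\to\infty$, the limit of $F(\zeta)-F(\zeta,Y)$ is thus at least
$\bar L-C\delta$.

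Combining this with eq.~(\ref{FX}) and Lemmas 4 and 5, and letting
$\delta\downarrow0$, we obtain
\[
\liminf_{R\to\infty}\liminf_{n\to\infty}\frac1nH(X|\mathsf G,J)
\ge\Psi(\cR)-\Psi(\cS\vee\cR).
\]
Insert this into eq.~(\ref{planted}), and apply Lemma 3 and
eq.~(\ref{values}). For every fixed point $\pi$ with parameter $x\ge1$ and
every $x'\ge1$,
\begin{align}
\liminf_{n\to\infty}\frac1n\ln\E Z_n^{x'}
&\ge\cE_0+x'\cE_1+(x'-1)[\Psi(\cM)+b_0]-x'[\Psi(\cA)+b_1]\nonumber\\
&=\phi_x(\pi)+(x'-x)f_x(\pi)+(x'-1)b_0-x'b_1 .
\label{lower}
\end{align}
At $x'=x$, the last two terms add up to $yb_0-xb_1\ge0$. Together with
eq.~(\ref{upper}), this proves Theorem 1.

For Corollary 2, let $x>1$ and let $\pi$ be optimal. Equation
(\ref{lower}) at $x'=x$ forces $yb_0=xb_1$, so $b_0=b_1=0$ by Lemma 3.
Equation (\ref{lower}) then reads
$\Lambda(x')\ge\Lambda(x)+(x'-x)f_x(\pi)$ for all $x'\ge1$, which is the
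subgradient property. If $\Lambda$ is differentiable at $x$, Chernoff's
bound shows that $n^{-1}\ln Z_n\to f_x(\pi)$ in probability under the law
tilted by $Z_n^x$. Undoing the tilt, the probability in Corollary 2 is
\[
\exp\{n[\Lambda(x)-xf_x(\pi)+O(\epsilon)+o(1)]\},
\]
and $\Lambda(x)-xf_x(\pi)=\Sigma_x(\pi)$. \hfill$\square$

\end{document}
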